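# Generating Random Regular Graphs Beyond the Square-Root Barrier by Reweighting for Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Steger–Wormald algorithm builds a $d$-regular graph on $n$ vertices one edge at a time, drawing each edge from a distribution that depends on the earlier ones. Its output is known to be asymptotically uniform for $d\le n^{1/2-\varepsilon}$, and its behavior at larger degrees has remained open. Existing proofs treat the edges as nearly exchangeable. We instead weight their orderings by likelihood ratios, as conformal prediction does under feedback covariate shift. We prove that for all $d=o(n/\log n)$, every $d$-regular graph receives at least $1-o(1)$ times its uniform probability. The algorithm is therefore asymptotically uniform in total variation throughout this range, and it runs in linear time. The same weights give an exactly uniform sampler with expected cost $O(nd^2)$ for $d\le n/\log n$. Finally, we show that the known two-sided, graph-by-graph guarantee fails once $d$ exceeds a constant multiple of $\sqrt n$.

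## 1 Uniform sampling under feedback loops

Suppose an experimenter wants to compare each of $n$ treatments with exactly $d$ others, and to choose the comparisons uniformly at random. She gives each of $n$ vertices $d$ *stubs* and repeatedly proposes a uniformly random pair of unused stubs. She joins them if they belong to distinct, nonadjacent vertices, and otherwise discards the proposal. The run *succeeds* if all stubs get used. If she gets stuck, she starts over. May she treat the resulting graph as uniformly random?

This is the algorithm of Steger and Wormald [2]. It is hard to analyze because it contains a feedback loop: the edges already chosen determine the distribution of the next one. When $d$ is large compared with $\sqrt n$, even the typical vertex is involved in many discarded proposals.

### 1.1 Three notions of uniformity

Let $nd$ be even, and let $\mathcal G$ be the set of simple $d$-regular graphs on $\{1,\dots,n\}$. Limits are taken as $n\to\infty$ with $d=d(n)\ge1$.

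**Definition 1.** A sampler with output law $\mu$ on $\mathcal G$ is

- *asymptotically uniform* if the total variation distance from $\mu$ to the uniform law tends to zero;
- *uniform in ratio* if $\max_G\big||\mathcal G|\mu(G)-1\big|\to0$;
- *exactly uniform* if $\mu(G)=1/|\mathcal G|$ for all $G$.

The first notion guarantees that every event has its correct probability up to $o(1)$. The second also prevents any single graph from being favored.

### 1.2 Our contributions

We determine the exponent of $n$ up to which the Steger–Wormald algorithm has each of the first two properties. For asymptotic uniformity the exponent is $1$, since the property holds for all $d=o(n/\log n)$ (Theorem 1 and Corollary 1). For uniformity in ratio, the previously attained exponent $1/2$ is optimal (Theorem 3). We also give an exactly uniform sampler with expected cost $O(nd^2)$ for all $d\le n/\log n$ (Theorem 2).

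### 1.3 Prior work

Steger and Wormald [2] proved uniformity in ratio for $d=o(n^{1/28})$. Kim and Vu [3] reached $n^{1/3-\varepsilon}$, and Bayati, Kim and Saberi [4] reached $n^{1/2-\varepsilon}$. These works write the probability of a graph as a sum over orderings of its edges, and prove concentration under a uniformly random ordering. We start from the same sum. We know of no earlier uniformity guarantee for this algorithm when $d\ge\sqrt n$.

Exact samplers based on switchings stop at the same scale. McKay and Wormald [5] handle $d=O(n^{1/3})$, and Gao and Wormald [6] handle $d=o(\sqrt n)$. Arman, Gao and Wormald [7] reduce the expected cost in the latter range to $O(nd+d^4)$. Markov chain methods [8, 9] cover all degrees, with much larger polynomial bounds on the running time.

Our framing in terms of feedback comes from Fannjiang, Bates, Angelopoulos, Listgarten and Jordan [1], who extended the weighted conformal prediction of Tibshirani et al. [10] to *feedback covariate shift*. They factor a joint law into an order-free core and feedback terms, condition on the unordered data, and weight each point by a data-dependent likelihood ratio. Versions with several rounds of feedback appear in [11, 12].

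Importance weights for sequentially generated graphs appear in [4, 13], and auxiliary laws on histories are standard in sequential Monte Carlo [14]. The last step of our exact sampler follows the use of Bernoulli factories for perfect simulation in [15].

We use two published results without proof. Write $M=nd/2$, $N=\binom n2$ and
$$Z=e^{1/4}\binom{n-1}{d}^{n}\binom NM\Big/\binom{2N}{2M}.$$

**Enumeration** (McKay and Wormald [16]; Liebenau and Wormald [17]). Uniformly over $1\le d\le n-2$ with $nd$ even,
$$|\mathcal G|=(1+o(1))Z.\tag{1}$$

**Bernoulli factory** (Huber [18]). For $C>1$ and $\varepsilon\in(0,1)$, there is an algorithm that turns independent coins of unknown bias $p\le(1-\varepsilon)/C$ into one coin of bias exactly $Cp$, using $O(C/\varepsilon)$ flips in expectation.

## 2 Graph generation as feedback covariate shift

### 2.1 The law of a run

Fix $G\in\mathcal G$ and an ordering $\sigma$ of its edges. We index time by the number $k=M,\dots,1$ of edges still to be placed. Let $K_k$ be the last $k$ edges of $\sigma$, and let $H_k=G\setminus K_k$ be the edges already placed. The number of unused stubs at $v$ is its degree in $K_k$, denoted $r_v$.

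The algorithm next places an admissible pair $uv$ with probability $r_ur_v/R_k$, where
$$R_k=\sum_{u<v,\ uv\notin H_k}r_ur_v\ \ge k.$$
As the edges at $v$ are placed, $r_v$ contributes the factors $d,d-1,\dots,1$. The probability of the ordered run is therefore
$$p(\sigma)=(d!)^n\prod_{k=1}^M R_k^{-1}.\tag{2}$$
Here $(d!)^n$ is the order-free core, and the normalizers carry the feedback. A single run produces $G$ with probability $P(G)=\sum_\sigma p(\sigma)$.

### 2.2 Treating the edges as exchangeable

Put $\rho=2k/n$ and $\delta=r-\rho\mathbf 1$, so that $\sum_v\delta_v=0$. Let
$$a_v=n-1-d+r_v,\qquad a=n-1-d+\rho.$$
Thus $a_v$ counts the other vertices not adjacent to $v$ in $H_k$, and $a$ is its average. With $A$ and $K$ the adjacency matrices of $G$ and $K_k$, define
$$D=|\delta|^2,\qquad U=\tfrac12\delta^\top A\delta,\qquad V=\tfrac12\delta^\top K\delta .$$

We have $R_k=2k^2-\frac12|r|^2-\sum_{uv\in H_k}r_ur_v$. The last sum equals $(M-k)\rho^2-\rho D+U-V$, so
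$$R_k=\rho ka+\rho D-(D/2+U-V).\tag{3}$$

This formula suggests why earlier analyses stop at $\sqrt n$. The term $\rho D$ contributes about $\sum_kD/(ka)$ to $-\log p(\sigma)$. Heuristically, this sum fluctuates by order $d/\sqrt n$ under a uniform ordering. Beyond $\sqrt n$, one should therefore not expect the orderings of a given graph to be nearly equally likely.

### 2.3 Weighting the edges for feedback

Given the unordered graph $G$, we ask which remaining edge came next. Much as in [1], we weight each candidate by the ratio of its probability under the feedback rule to its probability under a reference law.

Under the feedback rule, the probability of $uv$ is proportional to $r_ur_v$. In a uniform completion of $H_k$, vertex $v$ must choose $r_v$ of its $a_v$ available partners. This suggests a reference probability proportional to $(r_u/a_u)(r_v/a_v)$, and hence the ratio $a_ua_v$.

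This reasoning only motivates a definition. Let $q(\cdot\mid G)$ be the law on orderings that picks the next edge $uv\in K_k$ with probability $a_ua_v/W_k$, where
$$W_k=\sum_{uv\in K_k}a_ua_v=ka^2+aD+V.\tag{4}$$

The law $q$ has two useful properties. First, it also has an order-free core, because each vertex contributes $(n-1)(n-2)\cdots(n-d)$. Hence
$$\frac{p(\sigma)}{q(\sigma\mid G)}=\binom{n-1}d^{-n}\prod_{k=1}^M\frac{W_k}{R_k}.\tag{5}$$
Second, the first two terms of (3) and (4) are exactly proportional. The fluctuation identified in Section 2.2 therefore cancels in (5).

Controlling the remaining terms gives our main result (see Appendix A1.1 for the proof).

**Theorem 1.** *There are absolute constants $n_0$ and $C$ such that, if $n\ge n_0$ and $1\le d\le n/\log n$, then every $G\in\mathcal G$ satisfies*
$$P(G)\ \ge\ \frac1Z\exp\Big(-C\,\frac{d\log n}{n}\Big).$$

Since probabilities sum to at most one, a lower bound is all that asymptotic uniformity requires (Appendix A1.2).

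**Corollary 1.** *If $d=o(n/\log n)$, then $P(G)\ge(1-o(1))/|\mathcal G|$ uniformly in $G$, and the Steger–Wormald algorithm is asymptotically uniform. With probability $1-o(1)$, its first run succeeds after $(1+o(1))M$ proposals.*

In particular, storing the edges in a hash table and giving up after $2M$ proposals yields a sampler with expected cost $O(nd)$ and total variation error $o(1)$.

**Relationship with conformal weights.** The weights in [1] are exact conditional probabilities given the unordered data. Their exact analogues here would involve sums over all orderings of the remaining edges. The law $q$ approximates them, but (5) is an exact identity, and the proofs assume nothing about the quality of the approximation.

### 2.4 Randomization achieves exact uniformity

We can both simulate $q$ and evaluate (5), which lets us remove the remaining bias. For a sufficiently small absolute constant $c>0$, put
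$$\Lambda(\sigma)=\frac{Z\,p(\sigma)}{c\,q(\sigma\mid G)},\qquad \alpha(G)=\mathbb E_{\sigma\sim q(\cdot\mid G)}\min\{1,\Lambda(\sigma)\}.$$
We will show that $\alpha(G)\ge1/2$ for every $G$. Although $\alpha(G)$ is unknown, one fresh draw from $q(\cdot\mid G)$ lets us flip a coin of bias $1-\alpha(G)$.

**Algorithm 1** (exactly uniform regular graph).

1. Perform one Steger–Wormald run. If it fails, restart. Otherwise, let $G$ be the graph and $\sigma$ its edge order.
2. Continue with probability $\min\{1,1/\Lambda(\sigma)\}$. Otherwise restart.
3. Draw $J$ with $\Pr(J=j)=\frac14(\frac34)^j$ for $j\ge0$. Use the Bernoulli factory to flip $J$ independent coins of bias $\frac43(1-\alpha(G))$.
4. If all $J$ coins show heads, output $G$. Otherwise restart.

**Theorem 2.** *There are absolute constants $n_0$ and $c>0$ such that, for $n\ge n_0$ and $1\le d\le n/\log n$, Algorithm 1 is exactly uniform and uses $O(nd^2)$ operations in expectation.*

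The proof is in Appendix A1.3, and the implementation is in Appendix A2.

## 3 Graphs that the algorithm favors

Theorem 1 has no matching upper bound. If the last few edges form a matching inside a clique, then every other pairing of their stubs is inadmissible. The algorithm is then forced to complete that particular graph. For $d\gg\sqrt n$, this advantage outweighs the rarity of such orderings (Appendix A1.4).

**Theorem 3.** *There are absolute constants $n_0$ and $C$ such that the following holds for $n\ge n_0$ and $C\sqrt n\le d\le n/\log n$. Some graphs in $\mathcal G$ contain a clique on $d+1$ vertices, and every such graph satisfies $P(G)\ge e^d/|\mathcal G|$.*

Conditioning on success only increases $P(G)$, so uniformity in ratio fails in this range.

## 4 Discussion

For $\sqrt n\ll d\ll n/\log n$, the Steger–Wormald algorithm favors some graphs by exponentially large factors, yet it gives every graph nearly its full share. The weights establish the second fact without any upper bound on the favored graphs.

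Our results do not cover $d>n/\log n$. The logarithm comes from summing errors of order $d/(nk)$ over $k$, and we have not shown that it is necessary for asymptotic uniformity. We have also not evaluated the absolute constants. The weights $a_ua_v$ retain an order-free core for any degree sequence, which makes irregular graphs a natural next case.

## References

1. C. Fannjiang, S. Bates, A. N. Angelopoulos, J. Listgarten, M. I. Jordan. Conformal prediction under feedback covariate shift for biomolecular design. arXiv:2202.03613, 2022.
2. A. Steger, N. C. Wormald. Generating random regular graphs quickly. *Combin. Probab. Comput.* 8, 1999.
3. J. H. Kim, V. H. Vu. Generating random regular graphs. *Combinatorica* 26, 2006.
4. M. Bayati, J. H. Kim, A. Saberi. A sequential algorithm for generating random graphs. *Algorithmica* 58, 2010.
5. B. D. McKay, N. C. Wormald. Uniform generation of random regular graphs of moderate degree. *J. Algorithms* 11, 1990.
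6. P. Gao, N. Wormald. Uniform generation of random regular graphs. *SIAM J. Comput.* 46, 2017.
7. A. Arman, P. Gao, N. Wormald. Fast uniform generation of random graphs with given degree sequences. *Random Structures Algorithms* 59, 2021.
8. M. Jerrum, A. Sinclair. Fast uniform generation of regular graphs. *Theoret. Comput. Sci.* 73, 1990.
9. C. Cooper, M. Dyer, C. Greenhill. Sampling regular graphs and a peer-to-peer network. *Combin. Probab. Comput.* 16, 2007.
10. R. J. Tibshirani, R. F. Barber, E. J. Candès, A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.
11. Y. Nair, L. Janson. Randomization tests for adaptively collected data. Preprint, 2023.
12. D. Prinster, S. Stanton, A. Liu, S. Saria. Conformal validity guarantees exist for any data distribution (and how to find them). *ICML*, 2024.
13. J. Blitzstein, P. Diaconis. A sequential importance sampling algorithm for generating random graphs with prescribed degrees. *Internet Math.* 6, 2011.
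14. P. Del Moral, A. Doucet, A. Jasra. Sequential Monte Carlo samplers. *J. R. Stat. Soc. B* 68, 2006.
15. A. Lee, A. Doucet, K. Łatuszyński. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. Preprint, 2014.
16. B. D. McKay, N. C. Wormald. Asymptotic enumeration by degree sequence of graphs of high degree. *European J. Combin.* 11, 1990; and Asymptotic enumeration by degree sequence of graphs with degrees $o(n^{1/2})$. *Combinatorica* 11, 1991.
17. A. Liebenau, N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. *J. Eur. Math. Soc.* 26, 2024.
18. M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25, 2016.

## A1 Proofs

Throughout, $\lambda=d/n\le1/\log n$ and $n$ is large, so $\lambda$ is smaller than any constant we need. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. Unless stated otherwise, $G$ is fixed and probabilities refer to $q(\cdot\mid G)$. We write $\mathbb E_k$ for expectation given $K_M,\dots,K_k$. We usually omit the index $k$, and a superscript $+$ denotes the value at $k-1$.

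### A1.1 Proof of Theorem 1

We first reduce the likelihood ratio to the three quadratic forms $D,U,V$, and then follow their evolution. Errors will be controlled by
$$S=dD+\sum_v\delta_v^4+|A\delta|^2+|K\delta|^2,\qquad \Gamma=\lambda+\frac S{nk}.$$

We record some deterministic bounds. Both $A$ and $K$ have operator norm at most $d$, and $|\delta_v|\le d$. Each of $D,|U|,|V|$ is at most $\sqrt{DS}$. Since $\sum_v|\delta_v|\le4k$, Hölder's inequality gives
$$D^2\le nS,\qquad D^3\le\Big(\sum_v|\delta_v|\Big)^2\sum_v\delta_v^4\le16k^2S.\tag{6}$$

Write $W_k=ka^2(1+\omega)$. Since $a$ and every $a_v$ equal $n(1+O(\lambda))$, we have $\omega=O(\lambda)$. From (4), the bound $|V|\le dD/2$, and (6),
$$|\omega|\lesssim\frac D{nk},\qquad |\omega|\frac{\sqrt{DS}}k\lesssim\frac S{nk}.\tag{7}$$

**Proposition 1.** *Let $L=\log\big(Zp(\sigma)/q(\sigma\mid G)\big)$ and*
$$z_k=\frac n{ak}\Big(\frac D2+U-V\Big)+\frac{2V}{a^2}.$$
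*For every ordering,*
$$L\ \ge\ \frac14+\sum_{k=1}^M\frac{z_k-1}{2k-1}-O\Big(\sum_{k=1}^M\frac{\Gamma_k}k\Big).$$

*Proof.* Let $x_k=1-aR_k/(\rho W_k)<1$. By (3) and (4),
$$x_k=\frac{(a/\rho)(D/2+U-V)+V}{W_k}.$$
Thus $2kx_k=z_k/(1+\omega)$. Since $|z_k|\lesssim\sqrt{DS}/k$, (7) gives $2kx_k=z_k+O(\Gamma_k)$.

Next, $a/\rho=(N-M+k)/k$, whose product over $k$ is $\binom NM$. Therefore (5) becomes
$$e^L=e^{1/4}\,\frac{\binom NM^2}{\binom{2N}{2M}}\prod_{k=1}^M\frac1{1-x_k}.$$
Put $\gamma_m=4^{-m}\binom{2m}m=\prod_{k\le m}(1-\frac1{2k})$. The ratio of binomial coefficients equals $\gamma_M\gamma_{N-M}/\gamma_N\ge\gamma_M$. Using $\log y\ge1-1/y$, we obtain
$$L\ge\frac14+\sum_k\log\frac{1-1/(2k)}{1-x_k}\ge\frac14+\sum_k\frac{2kx_k-1}{2k-1}.\qquad\square$$

Now consider one step, in which the edge $uv$ leaves $K_k$. Put $h=2/n$, and let $b=e_u+e_v$ be the indicator vector of its endpoints. The increment of $\delta$ is
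$$\Delta=\delta^+-\delta=h\mathbf 1-b.$$
Let $\pi=\mathbb E_kb$. Each edge of $K_k$ is chosen with probability $(1+O(\lambda))/k$, so $\pi_w=(1+O(\lambda))r_w/k$.

**Lemma 1.** *Let $\kappa=1+\rho/a$, a deterministic number in $[1,1+O(\lambda)]$. Then*
$$\mathbb E_k\Delta=-\frac{\kappa\delta+\zeta}k,\qquad\text{where }|\zeta|\lesssim\frac{\sqrt S}n.$$

*Proof.* We have $\pi_w=a_w(ar_w+(K\delta)_w)/W_k$. Multiplying by $k(1+\omega)$ and rearranging gives $k\pi=r+(\rho/a)\delta+\zeta$, with
$$\zeta_w=\frac{\delta_w^2}a+\frac{a_w}{a^2}(K\delta)_w-\omega k\pi_w.$$
Since $kh=\rho$, this is the stated formula for $\mathbb E_k\Delta$.

The first two terms of $\zeta$ have norm $O(\sqrt S/n)$. For the third, use $|r|^2=4k^2/n+D$ together with (6) and (7):
$$\omega^2|k\pi|^2\lesssim\frac{D^2}{n^2k^2}\Big(\frac{k^2}n+D\Big)\lesssim\frac S{n^2}.\qquad\square$$

**Lemma 2.** *For $1\le k\le M$, we have $\mathbb ES_k\lesssim kd$, and hence $\mathbb E\Gamma_k\lesssim\lambda$.*

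*Proof.* We apply Lemma 1 to each of the four parts of $S$.

(i) Since $|\Delta|^2=2-2h$ and $d|\delta||\zeta|\lesssim\lambda S$,
$$\mathbb E_k[dD^+]\le(1-2/k)\,dD+O(\lambda S/k+d).$$

(ii) Use $(x+y)^4\le x^4+4x^3y+8x^2y^2+3y^4$. We have $\mathbb E_k\Delta_w^2\le h^2+\pi_w\lesssim d/k$ and $\sum_w\Delta_w^4\le2$. Also $\sum_w|\delta_w|^3|\zeta_w|\le d\sqrt S|\zeta|\lesssim\lambda S$. Hence
$$\mathbb E_k\sum_w(\delta_w^+)^4\le(1-4/k)\sum_w\delta_w^4+O\big((\lambda S+dD)/k+1\big).$$

(iii) The vector $-A\Delta$ is $Ab$ with its coordinate mean subtracted, so $|A\Delta|^2\le|Ab|^2\le4d$. As $|A\zeta|\lesssim\lambda\sqrt S$,
$$\mathbb E_k|A\delta^+|^2\le(1-2/k)|A\delta|^2+O(\lambda S/k+d).$$

(iv) Let $g=K\delta$. Its increment is
$$g^+-g=K\Delta-(\delta_v^+e_u+\delta_u^+e_v).$$
The first term has conditional mean $-(\kappa g+K\zeta)/k$. Coordinate $w$ of the parenthesized term has conditional mean
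$$\frac{a_w\big(ag_w+(K\delta^2)_w\big)}{W_k}-(1-h)\pi_w,$$
where $\delta^2$ is the coordinatewise square. We have $|K\delta^2|\le d\sqrt S$ and $|r|^2\le2kd$. It follows that
$$\mathbb E_k(g^+-g)=-(2g+\eta)/k,\qquad |\eta|\lesssim\lambda\sqrt S+\sqrt{kd}.$$
Moreover,
$$\mathbb E_k|g^+-g|^2\lesssim h^2|r|^2+d+\sum_w\pi_w\delta_w^2\lesssim d+dD/k.$$
Using $2|g||\eta|\le2|g|^2+|\eta|^2/2$, we get
$$\mathbb E_k|g^+|^2\le(1-2/k)|g|^2+O\big((\lambda S+dD)/k+d\big).$$

Adding (i)–(iv) gives, for an absolute constant $C_1$,
$$\mathbb E_kS^+\le(1-2/k)S+C_1\big((\lambda S+dD)/k+d\big).$$
Set $\Phi=S+4C_1dD$. Combining the last bound with (i), for small $\lambda$ we obtain
$$\mathbb E_k\Phi^+\le\Big(1-\frac3{2k}\Big)\Phi+C_2d\qquad(k\ge2).$$
Since $\Phi_M=0$, downward induction gives $\mathbb E\Phi_k\le2C_2kd$. $\square$

**Lemma 3.** *For $2\le k\le M$,*
$$\begin{aligned}\mathbb E_kD^+&=(1-2\kappa/k)D+2+O(\Gamma),\\ \mathbb E_kU^+&=(1-2\kappa/k)U+1+O(\Gamma),\\ \mathbb E_kV^+&=(1-(2\kappa+1)/k)V+D/k+O(\Gamma).\end{aligned}$$

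*Proof.* Direct expansion gives
$$\begin{aligned}D^+&=D+2\delta^\top\Delta+2-2h,\\ U^+&=U+(A\delta)^\top\Delta+1-hd,\\ V^+&=V+(K\delta)^\top\Delta+1+h^2k-h(r_u+r_v)-\delta_u^+\delta_v^+.\end{aligned}\tag{8}$$
The terms $h$, $hd$, $h^2k$ and $h(r_u+r_v)$ are $O(\lambda)$. When we apply Lemma 1, each inner product with $\zeta$ contributes $O(S/(nk))$. This proves the first two formulas.

For the third, it remains to show that $\mathbb E_k[\delta_u^+\delta_v^+]=V/k-D/k+1+O(\Gamma)$. Write
$$\delta_u^+\delta_v^+=\delta_u\delta_v-(1-h)(\delta_u+\delta_v)+(1-h)^2.$$
By Lemma 1 and $\lambda D/k\le\Gamma$,
$$\mathbb E_k(\delta_u+\delta_v)=(\kappa D+\delta^\top\zeta)/k=D/k+O(\Gamma).$$
Finally,
$$\mathbb E_k[\delta_u\delta_v]=\frac{a^2V+a\sum_w\delta_w^2(K\delta)_w+\sum_{xy\in K_k}\delta_x^2\delta_y^2}{ka^2(1+\omega)}.$$
The two sums are at most $S$ and $dS$ in absolute value, respectively. By (7), the expression is $V/k+O(\Gamma)$. $\square$

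**Proposition 2.** *Let $\xi_k=(D^+,U^+,V^+)-\mathbb E_k(D^+,U^+,V^+)$. There are deterministic vectors $\beta_k$ with $|\beta_k|\lesssim1/k$, and a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E\lesssim\lambda\log n$, such that*
$$L\ge\Xi-\mathcal E,\qquad\text{where }\ \Xi=\sum_{k=2}^M\beta_k^\top\xi_k.$$

*Proof.* Put $t=1-k/M$. When $k$ decreases by one, $kt$ changes by $1-2t+O(1/M)$, and $kt^2$ changes by $2t-3t^2+O(1/M)$. Also $1/M\le2\lambda$. So the triple $(2kt,kt,kt^2)$ satisfies the recursions of Lemma 3 with error $O(\lambda)$.

Define
$$y_k=\frac1k\big(D-2kt,\ U-kt,\ V-kt^2\big)^\top.$$
Then $y_M=0$ and, for $k\ge2$,
$$y_{k-1}=B_ky_k+\frac{\xi_k+\varepsilon_k}{k-1},\qquad B_k=\frac1{k-1}\begin{pmatrix}k-2\kappa&0&0\\0&k-2\kappa&0\\1&0&k-2\kappa-1\end{pmatrix},$$
with $|\varepsilon_k|\lesssim\Gamma_k$.

The matrices $B_k$ are deterministic. Their maximum absolute row sum is at most $(k-2)/(k-1)$ for $k\ge4$, and is $O(1)$ for $k=2,3$. Iterating the recursion therefore gives
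$$y_k=\sum_{j>k}B_{k,j}(\xi_j+\varepsilon_j),\qquad\|B_{k,j}\|\lesssim k/j^2,\tag{9}$$
with deterministic matrices $B_{k,j}$.

Since $n/a=1+O(\lambda)$, $k/a^2\lesssim\lambda$ and $2t-t^2=1-(k/M)^2$, we have
$$z_k-1=-(k/M)^2+O(\lambda)+\ell_k^\top y_k$$
for deterministic vectors $\ell_k=O(1)$. Insert this into Proposition 1. The constant $1/4$ cancels, because
$$\sum_{k=1}^M\frac{(k/M)^2}{2k-1}=\frac14+O(1/M).$$
By (9),
$$\sum_k\frac{\ell_k^\top y_k}{2k-1}=\sum_j\beta_j^\top(\xi_j+\varepsilon_j),\qquad|\beta_j|\lesssim\sum_{k<j}\frac1k\cdot\frac k{j^2}\le\frac1j.$$
We may thus take $\mathcal E$ to be a constant multiple of $\sum_k\Gamma_k/k$. Lemma 2 bounds its mean by $O(\lambda\log n)$. $\square$

The $\xi_k$ are martingale differences, so $\mathbb E\,\Xi=0$ and
$$\mathbb EL\ge-C\lambda\log n.\tag{10}$$
Jensen's inequality now gives $ZP(G)=\mathbb Ee^L\ge e^{-C\lambda\log n}$, which is Theorem 1. $\square$

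### A1.2 Proof of Corollary 1

The bound on $P(G)$ follows from Theorem 1 and (1). Summing it shows that a run succeeds with probability $1-o(1)$. The output law is at least $P(G)$ at each $G$, so its distance from the uniform law is $o(1)$.

To count proposals we use the following lemma, which holds for all $d\le n/\log n$.

**Lemma 4.** *For any set $F$ of $f$ edges of $G$, $\Pr(F\subseteq K_k)\le(Ck/M)^f$. Consequently $\mathbb Er_w^\ell\lesssim\rho+\rho^\ell$ for $1\le\ell\le5$. With probability at least $1-n^{-10}$,*
$$\max_wr_w\lesssim\rho+\log n\quad\text{for all }k.\tag{11}$$

*Proof.* Each edge of $K_j$ is chosen with probability at least $(1-4\lambda)/j$. Hence
$$\Pr(F\subseteq K_k)\le\exp\Big(-f(1-4\lambda)\sum_{j=k+1}^M\frac1j\Big)\le\Big(\frac{2k}M(M+1)^{4\lambda}\Big)^f,$$
and $(M+1)^{4\lambda}\le e^8$.

The $f$-th factorial moment of $r_w$ is therefore at most $(Cdk/M)^f=(C\rho)^f$. This gives the moment bounds, and also $\Pr(r_w\ge f)\le(eC\rho/f)^f$. Take $f$ to be a large constant multiple of $\rho+\log n$, and apply a union bound over $w$ and $k$. $\square$

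Draw $G$ uniformly and then $\sigma\sim q(\cdot\mid G)$. The relative entropy of this law with respect to the law of a run is $\log(Z/|\mathcal G|)-\mathbb EL$. By (1) and (10), this is $o(1)$. By Pinsker's inequality, we may count proposals as though the sequence of accepted edges had this law.

Let $\phi_k=1-R_k/\binom{2k}2$ be the fraction of inadmissible stub pairs. Given the accepted edges, the expected number of discarded proposals is $\sum_k\phi_k/(1-\phi_k)$. Also $1/(1-\phi_k)\le2k$, because $R_k\ge k$.

Identify unused stubs with ends of edges of $K_k$. An inadmissible pair consists of ends of two distinct edges, at vertices that are equal or adjacent in $G$. There are $O(Md^2)$ candidate pairs, so Lemma 4 gives $\mathbb E\phi_k\lesssim d^2/M\lesssim\lambda$.

On the event (11), we have $\phi_k\lesssim\lambda+d\log n/k$. Thus $\phi_k\le1/2$ once $k$ exceeds some $k_0=O(d\log n)$. The expected number of discarded proposals on that event is at most
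$$\sum_k2\,\mathbb E\phi_k+\sum_{k\le k_0}2k\,\mathbb E\phi_k\lesssim M\big(\lambda+(\lambda\log n)^2\big)=o(M).$$
Markov's inequality completes the proof. $\square$

### A1.3 Proof of Theorem 2

We need to strengthen (10) to a statement in probability.

**Lemma 5.** *There is an absolute constant $C_0$ such that $\Pr(L\ge-C_0)\ge1/2$ for every $G\in\mathcal G$.*

*Proof.* By Proposition 2 and Markov's inequality, it suffices to show $\mathbb E\,\Xi^2\lesssim1$. Define
$$T=\sum_wr_w(A\delta)_w^2,\qquad T'=\sum_wr_w\big((K\delta)_w^2+\delta_w^4\big).$$
In (8), discard the terms that do not depend on the chosen edge and use $\pi_w\lesssim r_w/k$. This gives
$$\mathbb E_k|\xi_k|^2\lesssim1+(T+T')/k.\tag{12}$$

*Bounding $T'$.* Suppose first that $\rho\ge\log n$. Then (11), Lemma 2 and the deterministic bound $T'\le2n^6$ give $\mathbb ET'\lesssim\rho kd+1\lesssim\lambda k^2+1$.

Suppose next that $\rho<\log n$. By Cauchy–Schwarz,
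$$\sum_wr_w(K\delta)_w^2\le\sum_w\sum_{x:\,wx\in K_k}r_w^2\delta_x^2\le\tfrac12\sum_wr_w(r_w^4+\delta_w^4).$$
Lemma 4 then gives $\mathbb ET'\lesssim k(1+\rho^4)$. In both cases,
$$\mathbb ET'\lesssim k+k^2\big(\lambda+n^{-1}\log^3n\big).\tag{13}$$

*Bounding $T$.* Put $g=A\delta$ and $X=A\Delta$, so that $|X_w|\le2$ and
$$T^+=T+2\sum_wr_wg_wX_w+\sum_wr_wX_w^2-\sum_wb_w(g_w+X_w)^2.$$
We bound the three sums in turn.

By Lemma 1 and $(A\zeta)_w^2\le d|\zeta|^2$,
$$2\sum_wr_wg_w\mathbb E_kX_w\le-\frac{7T}{4k}+\frac4k\sum_wr_w(A\zeta)_w^2\le-\frac{7T}{4k}+O\Big(\frac{dS}{n^2}\Big).$$
The last term has mean $O(\lambda k)$ by Lemma 2.

Next, $\mathbb E_kX_w^2\lesssim\lambda^2+(A\pi)_w$, so the second sum has conditional mean $O(\lambda k+r^\top Ar/k)$. Here $r^\top Ar=4\lambda k^2+2U$, and (9) gives $\mathbb EU=kt+O(\lambda k)$. The second sum therefore has mean $O(\lambda k+1)$.

Finally, $(g_w+X_w)^2\ge\frac78g_w^2-28$. For small $\lambda$, the third sum has conditional mean at least $3T/(4k)-O(1)$.

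Together these bounds give
$$\mathbb ET_{k-1}\le\Big(1-\frac5{2k}\Big)\mathbb ET_k+C_3(\lambda k+1).$$
Since $T_M=0$, downward induction gives $\mathbb ET_k\le2C_3(\lambda k^2+k)$ for $k\ge2$.

Combining this with (12), (13) and the orthogonality of martingale differences,
$$\mathbb E\,\Xi^2\lesssim\sum_{k=2}^M\Big(\frac1{k^2}+\frac{\lambda+n^{-1}\log^3n}k\Big)\lesssim1.\qquad\square$$

Choose $c\le e^{-C_0}$. Then $\Lambda=e^L/c$ is at least one with probability at least $1/2$, so $\alpha(G)\ge1/2$. In particular $\frac43(1-\alpha(G))\le\frac23$, and the Bernoulli factory uses $O(1)$ flips in expectation.

A round of Algorithm 1 reaches Step 3 with the graph $G$ with probability
$$\sum_\sigma\min\Big\{p(\sigma),\frac cZq(\sigma\mid G)\Big\}=\frac cZ\,\alpha(G).$$
It then outputs $G$ with probability
$$\sum_{j\ge0}\frac14\big(1-\alpha(G)\big)^j=\frac1{4\alpha(G)}.$$
So each round outputs each graph with probability exactly $c/(4Z)$, and the output is uniform.

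By (1), the expected number of rounds is $4Z/(c|\mathcal G|)=O(1)$. Each round uses one run and, in expectation, $O(1)$ draws from $q$ and evaluations of $\Lambda$. Appendix A2 shows that each of these has expected cost $O(nd^2)$. $\square$

### A1.4 Proof of Theorem 3

For large $n$, we have $n-d-1\ge d+1$, and $(n-d-1)d$ is even. So a $d$-regular graph on $n-d-1$ vertices exists. Its disjoint union with a clique on $d+1$ vertices lies in $\mathcal G$.

Fix any $G$ containing such a clique. Put $\bar R_k=\rho ka\ge k^2$ and define
$$P_0=(d!)^nM!\prod_k\bar R_k^{-1}=(d!)^n\binom NM\prod_ka^{-2},$$
recalling that $a$ depends on $k$. Compare each factor $a^2$ with the terms $i=2k-1,2k$ of
$$\prod_{i=1}^{nd}\big(n-1-d+\lceil i/n\rceil\big)=\big((n-1)\cdots(n-d)\big)^n.$$
Each factor exceeds the product of its two terms by a ratio of at most $1+O(n^{-2})$. Hence, with $\gamma_M$ as in Proposition 1,
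$$ZP_0\gtrsim\binom NM^2\Big/\binom{2N}{2M}\ge\gamma_M\gtrsim1/n.\tag{14}$$

Let $j=\lceil d/2\rceil$. The clique contains at least $(2j)!/2^j$ ordered matchings $F$ with $j$ edges. Fix one, place it last, and order the other $M-j$ edges uniformly at random. Expectations now refer to this ordering. For $k\le j$, the only admissible pairs are the $k$ remaining edges, so $R_k=k$.

For $k>j$, the sum $\sum_{uv\in H_k}r_ur_v$ counts triples of distinct edges: a middle edge outside $K_k$, and an edge of $K_k$ at each of its ends. The graph $G$ has $M(d-1)^2$ candidate triples, and each edge belongs to at most $3(d-1)^2$ of them. A candidate that avoids $F$ is counted with probability at least $(k-j-1)^2(M-k)/M^3$. Since $\rho=dk/M$,
$$\mathbb E\sum_{uv\in H_k}r_ur_v\ge\rho^2(M-k)\big(1-O(1/d+d/k)\big).$$

We also have $R_k\le2k^2-\sum_{uv\in H_k}r_ur_v$ and $\bar R_k=2k^2-2k^2/n-\rho^2(M-k)$. Using $\rho^2M=2\lambda k^2$, we obtain
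$$\frac{\mathbb ER_k}{\bar R_k}\le1+O\Big(\frac1n+\frac{\lambda d}k\Big).$$
The product of these bounds over $k>j$ is $e^{O(d)}$.

By Jensen's inequality, $\mathbb E\prod_kR_k^{-1}\ge\prod_k(\mathbb ER_k)^{-1}$. Summing (2) over the orderings just described, and then over $F$, gives
$$\frac{P(G)}{P_0}\ge\frac{(2j)!}{2^j}\cdot\frac{(M-j)!}{M!}\cdot j!\cdot e^{-O(d)}\ge\Big(\frac{c_1d^2}n\Big)^j$$
for an absolute constant $c_1>0$. If $d\ge C\sqrt n$ with $C$ large, the right side is at least $e^{2d}$. The theorem follows from (14) and (1). $\square$

## A2 Efficient computation of runs and weights

We count arithmetic operations on $O(\log n)$-bit words, and draws of uniform random words, at unit cost.

**One run.** Each stub has at most $d^2-1$ inadmissible partners. While $k\ge d^2$, a proposal is therefore accepted with probability at least $1/2$, and checking it costs $O(d)$.

Throughout the run, maintain $s_u=\sum_{w:\,uw\in H_k}r_w$ for all $u$, at a cost of $O(d)$ per edge. For $k<d^2$, choose $u$ with probability proportional to $r_u(2k-r_u-s_u)$, and then an admissible partner $v$ with probability proportional to $r_v$. This costs $O(n)$ per edge and also detects failure. The total expected cost is $O(Md+nd^2)=O(nd^2)$.

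**One draw from $q$.** Pick a uniform edge $uv$ of $K_k$ and accept it with probability $a_ua_v/(n-1)^2$. Each step takes $O(1)$ trials in expectation.

**One evaluation of $\Lambda$.** Moving an edge from $K_k$ to $H_k$ changes $r$ only at its endpoints. Both $R_k$ and $W_k$ can therefore be updated in $O(d)$ operations.

Choose $c$ so that $e^{1/4}/c$ is rational. By (5), $\Lambda$ is then a product of $O(M)$ ratios of $O(\log n)$-bit integers. Floating-point evaluation with $O(\log n)$ bits decides its comparison with a uniform variable, except with probability $O(n^{-10})$. In that case we use exact arithmetic, at expected cost $O(M^2)$. The comparisons are thus exact, and the total expected cost remains $O(nd^2)$.
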